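# Quadratic loss estimation under nonnegativity constraints: domination with the optimal order of risk when nearly all constraints are active

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,U)$ be spherically symmetric around $(\theta,0)$, nondegenerate and with a finite fourth moment, where $\dim X=p$, $\dim U=k$ and $s$ components of $\theta$ are known to be nonnegative. We estimate the quadratic loss of the restricted least squares estimator. For all $p,k\ge1$ and $0\le s\le p$, we construct a loss estimator which dominates the unbiased one under every such distribution, unimodal or not. When at most $\sqrt s$ constrained components are nonzero, the ratio of the two risks is at most of order $k/(k+N)$, where $N=\min\{s,(p-s)^2/p\}$. No estimator attains a smaller order uniformly over these parameters and distributions. For fixed $k$ and $s=\lfloor p/2\rfloor$, the order of the risk thus falls from $p^2$ to $p$. For the loss of the James–Stein type estimator with the usual constant, we prove domination when $p\ge5$. We also obtain the same risk bound, up to a factor $\log(k+1)$, when $s$ is large and $s\ge k$.

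**Résumé.** Pour une loi à symétrie sphérique non dégénérée ayant un moment d'ordre quatre, avec $s$ contraintes de positivité, nous construisons un estimateur du coût de l'estimateur des moindres carrés contraint qui domine l'estimateur sans biais, sans hypothèse d'unimodalité ni de dimension. Son risque maximal est d'ordre optimal lorsque au plus $\sqrt s$ composantes contraintes sont non nulles. Un résultat voisin est établi, sous des conditions supplémentaires, pour des estimateurs de type James–Stein.

**Key words:** Spherical symmetry; Loss estimation; Nonnegativity constraints; Domination; Minimax rate; James–Stein estimation.

**AMS 2010 Mathematics Subject Classification:** 62C15; 62C20; 62F30.

## 1. Introduction

This paper deals with estimating the loss of a point estimator of a location parameter, some components of which are known to be nonnegative. The observation $(X,U)\in\mathbb R^p\times\mathbb R^k$, with $p,k\ge1$, is spherically symmetric around $(\theta,0)$, and $\theta\in\Omega=\mathbb R_+^s\times\mathbb R^{p-s}$. Put $n=p+k$, $Z=X-\theta$, $S=\|U\|^2$ and $t=\|X\|^2$. No density is required. Our standing assumption is that
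$$\tau=\frac{E(\|Z\|^2+S)^2}{n(n+2)}$$
is positive and finite. For normal errors with variance $\sigma^2$, we have $\tau=\sigma^4$.

The restricted least squares estimator is $\delta_0=X+\gamma(X)$, where $\gamma_i(x)=\max(-x_i,0)$ for $i\le s$ and $\gamma_i=0$ for $i>s$. We also consider the shrinkage estimators $\delta_g=\delta_0+Sg(X)$.

Without constraints, Johnstone (1988) improved on unbiased loss estimators in the normal model with $p\ge5$. Fourdrinier and Wells (1995) did so under spherical symmetry, by corrections of the form $S^2h(X)$. Later work includes Wan and Zou (2004), Matsuda and Strawderman (2019), Bellec and Zhang (2021) and Matsuda (2022); see also the survey of Fourdrinier and Wells (2012).

The closest results, and the best we know of under constraints, are those of Ouassou and Rachdi (2011, 2013), which build on Fourdrinier et al. (2003). Theorem 3 of their 2013 paper gives, for unimodal distributions, a differential inequality under which a correction $S^2h(t)$ is an improvement. Its application to $g(x)=-dx/\|x\|^2$ requires $p>4+s/2$, a lower bound on $k$, and a constant $d$ smaller than $1/4$. In these results the constraints make domination harder to obtain. We show that they can instead be used to lower the order of the risk.

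A loss estimator $\lambda(X,U)$ is evaluated by
$$R(\lambda,\delta,\theta)=E_\theta\big[(\lambda-\|\delta-\theta\|^2)^2\big].$$
Let $\epsilon_i=-1$ if $i\le s$ and $X_i<0$, let $\epsilon_i=1$ otherwise, and put $a=\sum_i\epsilon_i=p+2\operatorname{div}\gamma$. The unbiased estimator of $L_g=\|\delta_g-\theta\|^2$ is (Ouassou and Rachdi, 2013, Lemma 3)
$$\lambda_g^0=\|\gamma+Sg\|^2+\frac{aS}{k}+\frac{2S^2}{k+2}\operatorname{div}g .$$
We write $\lambda^0$ and $L$ when $g=0$. Let $m=m(\theta)$ be the number of indices $i\le s$ with $\theta_i>0$, and set
$$q=p-s,\qquad v=s+q^2,\qquad N=\min\Big(s,\frac{q^2}p\Big),\qquad \rho=p+\frac{p^2}{k+s},$$
$$\Theta=\{\theta\in\Omega: m(\theta)\le\sqrt s\}.$$
The nonzero components of a point of $\Theta$ may be arbitrarily large. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants.

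In Section 2, we show that the maximal risk of $\lambda^0$ on $\Theta$ has order $\tau(p+q^2/k)$. We also show that, in the Gaussian model with unknown variance, no estimator of $L$ has a maximal risk on $\Theta$ of smaller order than $\tau\rho$.

Section 3 contains the main result, Theorem 2. It gives an estimator which attains the order $\tau\rho$ on $\Theta$ and dominates $\lambda^0$ on the whole of $\Omega$, for every distribution of the model. Thus, on $\Theta$, a constraint is worth as much as a residual degree of freedom, up to a constant. In the same section we remove unimodality from the theorem of Ouassou and Rachdi, and we treat James–Stein type estimators for $p\ge5$ and specified ranges of $d$.

The construction rests on the inequalities $X_i\ge Z_i$ for $i\le s$. They imply that the positive parts of these coordinates overestimate the scale, while the negative parts underestimate it. We confine the residual variance estimator between the two resulting bounds.

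Truncating a variance estimator goes back to Stein (1964), and was applied to risk estimation by Kubokawa and Srivastava (2002) and Hara (2007). The information that active constraints carry about the variance is familiar in shape-restricted regression (Meyer and Woodroofe, 2000).

## 2. The Gaussian model framework

Here $(X,U)\sim\mathcal N((\theta,0),\sigma^2I_n)$, with $\sigma^2$ unknown.

### 2.1. Risk of the unbiased loss estimator

The following Gaussian calculation extends to the general model by homogeneity.

**Lemma 1.** *For every $\theta\in\Omega$ and every spherically symmetric distribution with $0<\tau<\infty$,*
$$\Big|\sqrt{R(\lambda^0,\delta_0,\theta)}-\sqrt{2\tau(p+v/k)}\Big|\le7m\sqrt\tau .$$

*Proof.* We have
$$\lambda^0-L=\sum_{i=1}^p\big(\epsilon_iS/k-Z_i^2-2Z_i\gamma_i\big).$$
If $m=0$, this equals $\sum_i\epsilon_i(S/k-Z_i^2)$, which is homogeneous of degree two in $(Z,U)$. Its second moment is therefore $\tau$ times the standard Gaussian one. In the standard Gaussian case, $\sum_i\epsilon_i(1-Z_i^2)$ and $a(S/k-1)$ are orthogonal, with second moments $2p$ and $2v/k$.

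For general $\theta$, only $m$ terms of the sum change. Each term is bounded in absolute value by $S/k+Z_i^2$, whose $L^2$ norm is at most $2\sqrt{3\tau}$. Since $4\sqrt3<7$, the result follows. □

**Remark 1.** Suppose $s<p$ and $g(x)=-dx/\|x\|^2$ with $d\ge0$. Take $\theta=(0,\dots,0,M)$ and let $M\to\infty$. By Fatou's lemma, every estimator $\lambda_g^0+S^2h(X)$ with $h\to0$ at infinity has maximal risk on $\Theta$ at least $2\tau(p+v/k)$. This applies to the corrections proportional to $S^2/t$ of Fourdrinier and Wells (1995) and Ouassou and Rachdi (2013).

### 2.2. Risk of a general loss estimator

**Theorem 1.** *For all $p,k\ge1$, $0\le s\le p$ and every estimator $\lambda(X,U)$,*
$$r:=\sup_{\theta\in\Theta,\ 1\le\sigma^2\le2}R(\lambda,\delta_0,\theta)\ge\frac{\rho}{288}.$$

*Proof.* We may assume that $r<\infty$.

*Case $q\ge p/2$.* Put $\sigma_0^2=1$ and $\sigma_1^2=1+\eta$, where $\eta=(k+s)^{-1/2}$. For $j=0,1$, take $\sigma^2=\sigma_j^2$ and $\theta_1=\dots=\theta_s=0$, and draw the other components independently from $\mathcal N(0,M-\sigma_j^2)$. Let $P_j$ be the resulting law of $(X,U)$. Let $X'$ and $Z'$ consist of the last $q$ coordinates of $X$ and $Z$.

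Under both laws, $X'\sim\mathcal N(0,MI_q)$ independently of the other observations. Hence the Kullback–Leibler divergence of $P_1$ from $P_0$ is $\frac{k+s}2\{\eta-\log(1+\eta)\}\le\frac14$. By Pinsker's inequality, their total variation distance is less than $1/2$.

For the statistic $Y=\lambda-\sum_{i\le s}\delta_{0i}^2$, we have $\lambda-L=Y-\|Z'\|^2$. Given the data,
$$Z'\sim\mathcal N\big(\sigma_j^2X'/M,\ \sigma_j^2(1-\sigma_j^2/M)I_q\big).$$
As $M\to\infty$, the expected conditional variance of $\|Z'\|^2$ tends to $2q\sigma_j^4$, and its conditional mean tends to $q\sigma_j^2$ in $L^2$. Consequently $r\ge2q$ and
$$2r+o(1)\ge\sum_{j=0}^1E_j(Y-q\sigma_j^2)^2\ge\frac{q^2\eta^2}2\int\min(dP_0,dP_1)\ge\frac{q^2}{4(k+s)}.\tag{1}$$
These two bounds give $r\ge\rho/33$.

*Case $q<p/2$.* We use a standard prior from sparse signal detection (Baraud, 2002). Take $\sigma=1$ and $m=\lfloor\sqrt s\rfloor$, and let $\theta$ be the indicator vector of a uniformly chosen $m$-subset $I$ of $\{1,\dots,s\}$. If $I'$ is an independent copy of $I$, the likelihood ratio of this mixture with respect to $\theta=0$ has second moment
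$$Ee^{|I\cap I'|}\le\{1+(e-1)m/s\}^m\le e^{e-1}<6 .$$
The statistic $Y=\|\delta_0\|^2-\lambda$ has second moment at most $r$ at $\theta=0$. Its mean under the mixture is therefore at most $\sqrt{6r}$.

On the other hand, $\|\delta_0\|^2-L\ge2\theta\cdot X-\|\theta\|^2$, so this mean is at least $m-\sqrt r$. Thus $r\ge m^2/12\ge s/48$. Since $\rho\le3p\le6s$, the proof is complete. □

**Remark 2.** The bound (1) also holds for $\delta_g$ with $g(x)=-dx/\|x\|^2$, provided $q\ge5$. Indeed, under the priors used there, $\|Sg\|\le dS/\|X'\|\to0$ in $L^4$, so that $L_g-L\to0$ in $L^2$.

## 3. The spherically symmetric framework

Every spherically symmetric distribution is a mixture of uniform distributions on spheres. It is therefore enough to prove our risk inequalities on each sphere. Radius zero contributes nothing, since the loss and all our estimators then vanish, terms with a factor $S$ being read as zero.

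Put
$$W=\lambda_g^0-L_g=\frac{aS}k+\frac{2S^2}{k+2}\operatorname{div}g-\|Z\|^2-2Z\cdot(\gamma+Sg).\tag{2}$$
Subtracting a statistic $H$ from $\lambda_g^0$ lowers the risk by $2E[HW]-E[H^2]$. The next lemma controls the first term.

**Lemma 2.** *Let $(Z,U)$ be uniform on a sphere and let $\theta\in\Omega$. Then*
$$E[a^2S^2]\ge v\,k(k+2)\tau.\tag{3}$$
*If $g=0$, or if $p\ge5$ and $g(x)=-dx/\|x\|^2$, then, with $y=-S\operatorname{div}g$,*
$$E[aSW]\ge\frac2{k+2}E\Big[S^2a\Big(\frac ak-\frac{2y}{k+4}\Big)\Big].\tag{4}$$
*If $h$ is twice weakly differentiable, $g$ and $hg$ are weakly differentiable, and $h\operatorname{div}g$ is locally integrable, then*
$$\begin{aligned}E[S^2hW]={}&\frac2{k+4}E\Big[S^3\Big(\frac{2ah}k-\gamma\cdot\nabla h\Big)\Big]\\&+E\Big[S^4\Big(\frac{2h\operatorname{div}g}{k+2}-\frac{2\operatorname{div}(hg)}{k+6}-\frac{\Delta h}{(k+4)(k+6)}\Big)\Big].\end{aligned}\tag{5}$$

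*Proof.* See the Appendix. Identity (5) is Lemma 4 of Ouassou and Rachdi (2013) in our notation. □

A first consequence is that unimodality is not needed for their type of correction.

**Proposition 1.** *Let $h(t)$ be nonnegative, nonincreasing and convex, and suppose that $x\mapsto h(\|x\|^2)$ and $g$ satisfy the assumptions for (5). If*
$$h^2+\frac{2\Delta h-4sh'}{(k+4)(k+6)}+\frac4{k+6}\operatorname{div}(hg)-\frac4{k+2}h\operatorname{div}g\le0,\tag{6}$$
*then $R(\lambda_g^0-S^2h,\delta_g,\theta)\le R(\lambda_g^0,\delta_g,\theta)$ for every $\theta\in\Omega$ and every spherically symmetric distribution.*

*Proof.* Lemma 3(b) of the Appendix gives $E[S^3ah]\ge qE[S^3h]\ge0$. Since $\|\gamma\|^2\le-\gamma\cdot Z$, we have $\gamma\cdot\nabla h=-2h'\|\gamma\|^2\le2h'\gamma\cdot Z$. By Lemma 3,
$$E[S^3\gamma\cdot\nabla h]\le\frac2{k+6}E\big[S^4(h'\operatorname{div}\gamma-2h''\|\gamma\|^2)\big]\le-\frac s{k+6}E[S^4h'].$$
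Inserting these two bounds in (5) gives the result. □

**Remark 3.** With our sign convention, condition 2 of Theorem 3 of Ouassou and Rachdi (2013), applied to both signs of $X_i$, forces $-2h'=h/t$. Their inequality (9) then implies (6) for $k\ge3$, so Proposition 1 contains their theorem.

The function $h\propto1/t$ of their Corollary 1 does not meet that condition, and the corollary fails when $s=p$ and $d=0$. In that case $W$ is odd in $X$ at $\theta=0$, so every nonzero correction depending only on $(t,S)$ increases the risk there.

### 3.1. Quadratic loss estimation of the least squares estimator

Let $x_{(1)}\le\dots\le x_{(s)}$ be the ordered values of $x_1,\dots,x_s$. For $s\ge20$, define
$$M_+(x)=\frac1s\sum_{j\le3s/4}\max(x_{(j)},0),\qquad M_-(x)=\frac1s\sum_{i\le s}\max(-x_i,0).$$
Let $c_\pm$ be the mean of $M_\pm(Z)$ when $(Z,U)$ is uniform on the sphere of radius $\sqrt n$. These two numbers depend only on $s$ and $n$. Put $\sigma_\pm=M_\pm(X)/c_\pm$.

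Let $V=S/(k+2)$, the best multiple of $S$ for estimating a normal variance. For a constant $C_0\ge20$, our estimator is
$$\lambda^*=\|\gamma\|^2+a\widehat V,\qquad \widehat V=\begin{cases}\max\{\sigma_-^2,\min(V,\sigma_+^2)\}&\text{if }N\ge C_0k,\\ V&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 2.** *There are absolute constants $C_0$ and $C$ with the following property. For all $p,k\ge1$ and $0\le s\le p$, every spherically symmetric distribution with $0<\tau<\infty$, and every $\theta\in\Omega$,*
$$R(\lambda^*,\delta_0,\theta)\le R(\lambda^0,\delta_0,\theta)-\frac{2v\tau}{k(k+2)}\tag{8}$$
*and, with the convention $0/0=0$,*
$$R(\lambda^*,\delta_0,\theta)\le C\tau\Big(p+\frac{p^2}{k+s}\Big)\Big(1+\frac{m(\theta)^2}s\Big).\tag{9}$$

*Proof.* The estimators are homogeneous of degree two in $(X,U)$, and both $\Omega$ and $m$ are invariant under scaling. We may therefore take $(Z,U)$ uniform on the sphere of radius $\sqrt n$, so that $1/2\le\tau\le1$. We write $R(\lambda)$ for the risk. In Steps 1 to 4, the constants $c$ and $C$ do not depend on $C_0$.

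*Step 1: a preliminary gain.* Let $\lambda^1=\|\gamma\|^2+aV=\lambda^0-2aS/\{k(k+2)\}$. By (4) and (3),
$$R(\lambda^0)-R(\lambda^1)\ge\Gamma:=\frac4{k^2}E[a^2V^2]\ge\frac{4v\tau}{k(k+2)}.\tag{10}$$
This proves (8) when $N<C_0k$. In Steps 2 to 4 we assume $N\ge C_0k$ and prove that $R(\lambda^*)\le R(\lambda^1)+\Gamma/2$.

*Step 2: the effect of truncation.* Put $\xi=a-\|Z\|^2-2Z\cdot\gamma$, so that $L=\|\gamma\|^2+a-\xi$. By Lemma 4 of the Appendix, the biases
$$\mu_+=E\sigma_+-1,\qquad \mu_-=1-E\sigma_-$$
are nonnegative. The same lemma provides a number $\bar a\in[q,p]$ such that
$$D=\max\big\{|\sigma_+-E\sigma_+|,\ |\sigma_--E\sigma_-|,\ |\xi|/\bar a,\ |a-\bar a|/\bar a\big\}$$
satisfies
$$P(D>x)\le Ce^{-cNx^2},\qquad x\ge0.\tag{11}$$

On the event $\mathcal E=\{D\le1/2\}$ we have $\bar a/2\le a\le3\bar a/2$, and $\zeta=1-\xi/a$ satisfies $|\zeta-1|\le2D$. Moreover,
$$\lambda^1-L=a(V-\zeta),\qquad\lambda^*-L=a(\widehat V-\zeta).$$
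The definition of $\widehat V$ gives, whatever the order of $\sigma_-$ and $\sigma_+$,
$$(\widehat V-\zeta)_+^2\le(\sigma_-^2-\zeta)_+^2+\min\{(V-\zeta)_+^2,(\sigma_+^2-\zeta)_+^2\},$$
$$(\zeta-\widehat V)_+^2\le(\zeta-\sigma_+^2)_+^2+\min\{(\zeta-V)_+^2,(\zeta-\sigma_-^2)_+^2\}.$$
On $\mathcal E$ we also have
$$\sigma_+^2\ge2\sigma_+-1\ge1+2\mu_+-2D,\qquad \sigma_-^2\le(1-\mu_-+D)^2\le1-\mu_-+3D.$$
Therefore, on $\mathcal E$,
$$(V-\zeta)^2-(\widehat V-\zeta)^2\ge\sum_\pm\big\{G_\pm-(5D-\mu_\pm)_+^2\big\},\tag{12}$$
where
$$G_+=\big[(V-\zeta)_+^2-(\sigma_+^2-\zeta)_+^2\big]_+,\qquad G_-=\big[(\zeta-V)_+^2-(\zeta-\sigma_-^2)_+^2\big]_+ .$$

*Step 3: comparison of the two terms in (12).* Fix a sign and write $\mu=\mu_\pm$. Integrating (11) gives
$$E\big[a^2(5D-\mu)_+^2\,1_{\mathcal E}\big]\le C\bar a^2N^{-1}e^{-cN\mu^2}.\tag{13}$$
If $\mu>1/40$, this is at most $C\bar a^2e^{-cN}$.

Suppose now that $\mu\le1/40$, and put $x=\mu+1/(40\sqrt k)\le1/20$. Consider the event
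$$\mathcal F=\{D\le x,\ \pm(V-1)\ge10x\}\subset\mathcal E .$$
On $\mathcal F$ we have $|\sigma_\pm-1|\le2x$, hence $|\sigma_\pm^2-\zeta|\le7x$. We also have $\pm(V-\zeta)\ge8x$. Thus $G_\pm\ge15x^2\ge c/k$ on $\mathcal F$.

By Lemma 4(d) and (11),
$$P(\mathcal F)\ge ce^{-Ckx^2}-Ce^{-cNx^2}.$$
Since $kx^2\ge1/1600$ and $N\ge C_0k$, the second term is at most half the first when $C_0$ is large. As $kx^2\le2k\mu^2+1$, we obtain
$$E[a^2G_\pm1_{\mathcal E}]\ge c\bar a^2k^{-1}e^{-Ck\mu^2}.$$
For large $C_0$, this exceeds the right side of (13), uniformly in $\mu$. Hence, for all values of $\mu_+$ and $\mu_-$, the contribution of $\mathcal E$ to $R(\lambda^*)-R(\lambda^1)$ is at most $C\bar a^2e^{-cN}$.

*Step 4: end of the proof of (8).* We always have $0\le\widehat V\le V+(1+D)^2$ and
$$|\lambda^*-L|=|a(\widehat V-1)+\xi|\le\bar a\{(1+D)(\widehat V+1)+D\}.$$
By (11) and Lemma 4(d), the fourth moment of this quantity is at most $C\bar a^4$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ also contributes at most $C\bar a^2e^{-cN}$. Thus
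$$R(\lambda^*)\le R(\lambda^1)+C\bar a^2e^{-cC_0k}.$$
On the other hand, Lemma 4(d) and (11) give, for large $C_0$,
$$\Gamma\ge\bar a^2k^{-2}P(V\ge1,\ D\le1/2)\ge c\bar a^2k^{-2}.$$
Since $\sup_{k\ge1}k^2e^{-cC_0k}\to0$ as $C_0\to\infty$, we can fix $C_0$ so that $R(\lambda^*)\le R(\lambda^1)+\Gamma/2$. Together with (10), this proves (8).

*Step 5: proof of (9).* Suppose first that $N\ge C_0k$ and $m\le s/8$. Then $\widehat V$ lies between $\sigma_-^2$ and $\sigma_+^2$, and Lemma 4(a)–(c) gives
$$R(\lambda^*)\le2E\xi^2+2p^2\sum_\pm E(\sigma_\pm^2-1)^2\le C\Big(p+\frac{p^2}s+\frac{p^2m^2}{s^2}\Big).$$
This implies (9), because $k\le s$.

In the other cases, (8) and Lemma 1 give $R(\lambda^*)\le C(p+q^2/k+m^2)$, and $m^2\le\rho m^2/s$. It remains to bound $q^2/k$.

- If $s<C_0k$, then $q^2/k\le(C_0+1)\rho$.
- If $q^2/p<C_0k$, then $q^2/k\le C_0\rho$.
- If $N\ge C_0k$ and $m>s/8$, then $q^2/k\le p^2\le128\rho m^2/s$. □

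Theorems 1 and 2 determine, up to absolute constants, the largest improvement that can hold uniformly on $\Theta$.

**Corollary 1.** *Let $Q(\lambda)$ be the supremum of $R(\lambda,\delta_0,\theta)/R(\lambda^0,\delta_0,\theta)$ over $\theta\in\Theta$ and all spherically symmetric distributions with $0<\tau<\infty$. For all $p,k\ge1$ and $0\le s\le p$,*
$$c\,\frac k{k+N}\le\inf_\lambda Q(\lambda)\le Q(\lambda^*)\le C\,\frac k{k+N}.$$
*The infimum is over all estimators, whether or not they dominate $\lambda^0$.*

*Proof.* If $q\ge p/2$, then $N\asymp s$ and $\rho\asymp p(k+p)/(k+s)$. If $q<p/2$, then $N=q^2/p$ and $\rho\asymp p$. In both cases,
$$\frac{\rho}{p+q^2/k}\asymp\frac k{k+N}.$$
By Lemma 1, $R(\lambda^0,\delta_0,\theta)\le C\tau(p+q^2/k)$ on $\Theta$, so Theorem 1 gives the lower bound.

If $q^2/k\ge100p$, Lemma 1 also gives $R(\lambda^0,\delta_0,\theta)\ge c\tau(p+q^2/k)$ on $\Theta$, and the upper bound follows from (9). Otherwise $N\le100k$, and it suffices to note that $Q(\lambda^*)\le1$. □

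**Remark 4.** The gain extends well beyond $\Theta$. Let $p\to\infty$ with $s=\lfloor p/2\rfloor$ and $k=o(p)$. By (9) and Lemma 1, the ratio of the risks tends to zero whenever $m(\theta)=o(p/\sqrt k)$.

### 3.2. Quadratic loss estimation of a James–Stein type estimator

**Theorem 3.** *Let $p\ge5$, $k\ge1$, $0\le s\le p$ and $g(x)=-dx/\|x\|^2$, where*
$$0\le d\le\frac{\sqrt v}{7(k+5)}\qquad\text{or}\qquad d\ge\min\Big\{\frac{p-4}{2(k+4)},\frac{(k+2)(k+4)}8\Big\}.\tag{14}$$
*There is an estimator $\lambda_g^*$ such that, for every spherically symmetric distribution with $0<\tau<\infty$ and every $\theta\in\Omega$,*
$$R(\lambda_g^*,\delta_g,\theta)\le R(\lambda_g^0,\delta_g,\theta)-\frac{v\tau}{4(k+4)^6}.\tag{15}$$
*If, in addition, $d\le2p/k$ and $s\ge\max(k,s_0)$, where $s_0\ge64$ is an absolute constant, then the same estimator satisfies*
$$R(\lambda_g^*,\delta_g,\theta)\le C\tau\frac{p^2}s\Big\{\log(k+1)+\frac{m(\theta)^2}s\Big\}\qquad\text{whenever }m(\theta)\le s/8.\tag{16}$$

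*Proof.* All the estimators below are homogeneous of degree two, so we again work on the sphere of radius $\sqrt n$. Here $y=d(p-2)S/t$. By (2) and Lemma 3(b), the risk of $\lambda_g^0$ is bounded in $\theta$.

In Steps 1 and 2 we find an estimator $\lambda_g^1$ whose risk is lower than that of $\lambda_g^0$ by at least $v\tau/\{2(k+4)^6\}$. If both conditions in (14) hold, either construction may be used.

*Step 1: the first range in (14).* Take $\lambda_g^1=\lambda_g^0-aS/\{k(k+2)\}$. By (4), the gain is at least
$$\frac{E[S^2(3a^2-8|a|y)]}{k^2(k+2)^2}\ge\frac{E[S^2(a^2-8y^2)]}{k^2(k+2)^2}.$$
By Lemma 3(b),
$$\begin{aligned}8E[S^2y^2]&\le8d^2(p-2)^2E\big[S^4\|Z\|^{-4}\big]\\&=8d^2\,\frac{p-2}{p-4}\,k(k+2)(k+4)(k+6)\tau\le\frac{24}{49}\,v\,k(k+2)\tau .\end{aligned}$$
By (3), the gain is therefore at least $v\tau/\{2k(k+2)\}$.

*Step 2: the second range in (14).* Apply (5) to $h=d(p-2)/t=-\operatorname{div}g$. We have $\gamma\cdot\nabla h\ge0$, $g\cdot\nabla h=2dh/t$ and $\Delta h=-2(p-4)h/t$. Hence
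$$-E[SyW]\ge E\Big[S^2\Big(by^2-\frac{4ay}{k(k+4)}\Big)\Big],$$
where
$$b=\frac8{(k+4)^2}+\frac{32}{(k+2)(k+6)(k+4)^2}+\frac2{(k+6)(p-2)}\Big(2-\frac{p-4}{d(k+4)}\Big).$$
The last term is nonnegative if $d\ge(p-4)/\{2(k+4)\}$. It is at least minus one half of the middle term if $d\ge(k+2)(k+4)/8$. In both cases, $b\ge8(k+4)^{-2}+16(k+4)^{-4}$.

Put $\alpha=a/k$, $\eta=2y/(k+4)$ and $H=S\{(k+2)\alpha-y\}$. Combining the above with (4), we obtain
$$E[HW]\ge E\Big[S^2\Big(2(\alpha-\eta)^2+\frac{4\eta^2}{(k+4)^2}\Big)\Big]\ge\frac{E[S^2(\alpha^2+\eta^2)]}{(k+4)^2}.$$
Also, $H^2\le\frac54(k+4)^2S^2(\alpha^2+\eta^2)$. Thus $\lambda_g^1=\lambda_g^0-(k+4)^{-4}H$ has gain at least $\frac34(k+4)^{-6}E[S^2\alpha^2]$. By (3), this is at least $\frac34(k+4)^{-6}v\tau$.

If the additional assumptions of the theorem fail, we take $\lambda_g^*=\lambda_g^1$. From now on, assume that they hold.

*Step 3: an interval for the loss.* Put $\beta=dS/t$ and $\varepsilon=\{C_1\log(k+1)/s\}^{1/2}$. The absolute constant $C_1$ is fixed in Step 4, and $s_0$ is then chosen so that $\varepsilon\le1/2$ whenever $s\ge\max(k,s_0)$. Define
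$$\tilde\lambda=\|\gamma+Sg\|^2+(a-2p\beta)\sigma_+^2,$$
$$\omega=p(1+2\beta)|\sigma_+^2-\sigma_-^2|+60\varepsilon\big\{p(1+\beta)\sigma_+^2+\beta\sqrt{pt}\,\sigma_+\big\}.$$
Let $\lambda_g^*$ be the point of $J=[\tilde\lambda-\omega,\tilde\lambda+\omega]$ nearest to $\lambda_g^1$. Then
$$(\lambda_g^*-L_g)^2\le(\lambda_g^1-L_g)^2+\operatorname{dist}(L_g,J)^2,\qquad|\lambda_g^*-L_g|\le2\omega+\operatorname{dist}(L_g,J).\tag{17}$$

Put $Z_\theta=\theta\cdot Z/\|\theta\|$, with $Z_\theta=0$ if $\theta=0$. Let $D$ now be the maximum of
$$|\sigma_+-E\sigma_+|,\quad|\sigma_--E\sigma_-|,\quad|\xi|/p,\quad\big|\|Z\|^2-p\big|/p,\quad|Z_\theta|/\sqrt p .$$
Lemma 4 gives $P(D>x)\le Ce^{-csx^2}$. We have
$$\tilde\lambda-L_g=(a-2p\beta)(\sigma_+^2-1)+\xi+2\beta(Z\cdot X-p).$$
Since $\sigma_+\ge1-D$ and $\sigma_-\le1+D$,
$$|\sigma_+^2-1|\le|\sigma_+^2-\sigma_-^2|+2D+D^2 .$$
Since $\|\theta\|\le\sqrt t+\sqrt{2p}$, we also have $|Z\cdot X-p|\le(3p+\sqrt{pt})D$. With $w=p(1+\beta)+\beta\sqrt{pt}$, it follows that
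$$|\tilde\lambda-L_g|\le p(1+2\beta)|\sigma_+^2-\sigma_-^2|+10(D+D^2)w .$$
If $D\le\varepsilon$, then $\sigma_+\ge1/2$ and the right side is at most $\omega$. Therefore
$$\operatorname{dist}(L_g,J)\le10(D+D^2)\,w\,1_{[D>\varepsilon]} .$$

*Step 4: conclusion.* As $p\ge64$, Lemma 3(b) gives $E[S^8t^{-8}]\le E[S^8\|Z\|^{-16}]\le C(k/p)^8$. Hence $E\beta^8\le C$. Moreover $\beta\sqrt{pt}\le p\sqrt{2\beta S/k}$, so $Ew^8\le Cp^8$. By Hölder's inequality,
$$E\operatorname{dist}(L_g,J)^2\le C\frac{p^2}s\,P(D>\varepsilon)^{1/2}\le C\frac{p^2}s(k+1)^{-cC_1}.$$
Now $p^2/s\le4v$, because either $q\ge p/2$ or $s\ge p/2$. We can thus fix $C_1$ so that the last bound is at most $v\tau/\{4(k+4)^6\}$. The first inequality in (17) then yields (15).

Finally, if $m\le s/8$, Lemma 4(a),(b) and the moment bound for $w$ give $E\omega^2\le Cp^2(m^2/s^2+\varepsilon^2)$. The second inequality in (17) yields (16). □

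**Remark 5.** The usual constant $d=(p-2)/(k+2)$ always satisfies (14) and $d\le2p/k$. Every $d\ge0$ satisfies (14) when $\sqrt v\ge(k+4)^3$. If $s\le p/2$, Remark 2 shows that the bound (16) is optimal on $\Theta$, up to a constant times $\log(k+1)$.

## Comment

By Corollary 1, the risk of $\lambda^0$ can be reduced by an unbounded factor, uniformly on $\Theta$, exactly when both $s/k$ and $(p-s)^2/(pk)$ tend to infinity. This never happens for $s=0$ or $s=p$, so the phenomenon is specific to partial constraints. The free components make the unknown scale the main source of error, and the constrained components supply the information that reduces this error.

Our results determine orders of magnitude, not exact constants. We have not computed $C_0$, $C_1$ or $s_0$, and our estimates would give large values. The comparison with the earlier improved estimators concerns the maximal risk on $\Theta$; we do not claim to dominate them at every $\theta$. Theorem 3 leaves open the values of $d$ outside (14), and whether its logarithm can be removed.

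## 4. Appendix

Part (a) of the next lemma is the coordinatewise form of an identity of Fourdrinier and Strawderman (1996).

**Lemma 3.** *Let $(Z,U)$ be uniform on a sphere of radius $T>0$, let $\theta\in\Omega$, and let $j\ge1$.*

*(a) If $f$ is locally absolutely continuous on almost every line parallel to the $i$th axis, and $f$ and $\partial_if$ are locally integrable, then*
$$E[S^jZ_if(X)]=\frac{E[S^{j+1}\partial_if(X)]}{k+2j}.$$

*(b) If $f\ge0$ and $i\le s$, then $E[S^jf(t)1_{[X_i<0]}]\le\frac12E[S^jf(t)]$. If $f\ge0$ is nonincreasing, then $E[S^jf(t)]\le E[S^jf(\|Z\|^2)]$.*

*Proof.* The density of $Z$ is proportional to $(T^2-\|z\|^2)^{k/2-1}$ on the ball of radius $T$, and $S=T^2-\|Z\|^2$. Part (a) is an integration by parts in $z_i$.

For (b), the density multiplied by $S^j$ is nonincreasing in $\|z\|$, because $k/2-1+j>0$. The first inequality follows by the reflection $x_i\mapsto-x_i$, since $\theta_i\ge0$. For the second, write both nonincreasing functions as mixtures of indicators of balls, and note that two balls overlap most when they are concentric. □

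**Proof of Lemma 2.** Condition on $S,|Z_1|,\dots,|Z_p|$. Then some number $j\ge q$ of the $\epsilon_i$ equal $1$ with certainty, and the others are independent symmetric signs. The conditional mean of $a^2$ is $j^2+p-j\ge q^2+s$. Since $ES^2=k(k+2)\tau$, this proves (3).

For (4), write
$$\|Z\|^2+2Z\cdot(\gamma+Sg)=Z\cdot(X+2\gamma)+2SZ\cdot g-Z\cdot\theta .$$
Along the $i$th axis, $a$ jumps only if $i\le s$, and only at $x_i=0$, where both $x_i+2\gamma_i$ and $g_i$ vanish. Lemma 3(a) therefore applies to $a(x_i+2\gamma_i)$ and to $ag_i$, and gives
$$E[aS\,Z\cdot(X+2\gamma)]=\frac{E[a^2S^2]}{k+2},\qquad E[aS^2Z\cdot g]=\frac{E[aS^3\operatorname{div}g]}{k+4}.$$
The function $a$ is nondecreasing in $Z_i$ for $i\le s$ and does not depend on $Z_i$ for $i>s$. The reflection $Z_i\mapsto-Z_i$ thus shows that $\theta_iE[aSZ_i]\ge0$ for every $i$. Substitution in (2) gives (4).

Finally, (5) follows from (2) and these three consequences of Lemma 3(a):
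$$E[S^2h\|Z\|^2]=\frac{pE[S^3h]}{k+4}+\frac{E[S^4\Delta h]}{(k+4)(k+6)},$$
$$E[S^2hZ\cdot\gamma]=\frac{E[S^3\operatorname{div}(h\gamma)]}{k+4},\qquad E[S^3hZ\cdot g]=\frac{E[S^4\operatorname{div}(hg)]}{k+6}.\qquad\square$$

The last lemma uses two standard inequalities (Vershynin, 2018, Theorems 5.1.4 and 2.8.1).

- *Lévy's inequality.* An $\ell$-Lipschitz function of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/\ell^2}$.
- *Bernstein's inequality.* A sum of at most $p$ independent centred variables, with subexponential norms bounded by an absolute constant, exceeds $x$ in absolute value with probability at most $2e^{-c\min(x^2/p,\,x)}$.

**Lemma 4.** *Let $s\ge\max(k,20)$ and $\theta\in\Omega$, and let $(Z,U)$ be uniform on the sphere of radius $\sqrt n$.*

*(a) The numbers $\mu_+=E\sigma_+-1$ and $\mu_-=1-E\sigma_-$ are nonnegative. They are at most $Cm/s$ if $m\le s/8$.*

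*(b) $P(|\sigma_\pm-E\sigma_\pm|>x)\le2e^{-csx^2}$ for $x\ge0$.*

*(c) There is $\bar a\in[q,p]$ such that each of $\xi$, $a-\bar a$, $\|Z\|^2-p$ and $\sqrt p\,Z_\theta$ exceeds $x\ge0$ in absolute value with probability at most $Ce^{-cx^2/p}$.*

*(d) For $0\le x\le1/2$, both $P(V\ge1+x)$ and $P(V\le1-x)$ are at least $ce^{-Ckx^2}$. Moreover, $EV^8\le C$.*

*Proof.* (a) The density of $Z_1$ is at most $(2\pi)^{-1/2}$, so $P(Z_1\ge1/4)\ge0.4$. Also,
$$M_+(Z)\ge\frac1{4s}\big(\#\{i\le s:Z_i\ge1/4\}-\lceil s/4\rceil\big),$$
and $\lceil s/4\rceil\le0.3s$. Hence $c_-\ge c_+\ge1/40$.

The function $M_+$ is nondecreasing and $M_-$ is nonincreasing in each coordinate, so $\mu_\pm\ge0$. Keeping only the indices with $\theta_i=0$ in $M_-$ gives $\mu_-\le m/s$.

For $m\le s/8$, put $j_0=\lfloor3s/4\rfloor+m\le7s/8$. Since $X_{(j)}\le Z_{(j+m)}$ for $j\le3s/4$,
$$M_+(X)-M_+(Z)\le\frac ms\max(Z_{(j_0)},0)\le\frac{8m}{s^2}\sum_{i\le s}\max(Z_i,0).$$
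Taking expectations gives $\mu_+\le Cm/s$.

(b) Sorting is $1$-Lipschitz, so the functions $M_\pm/c_\pm$ are $40s^{-1/2}$-Lipschitz. Lévy's inequality applies.

(c) The bound for $Z_\theta$ is Lévy's inequality. For the other three variables, we compare with the Gaussian law, as in Diaconis and Freedman (1987). For $l\le n/2$, the density of $l$ coordinates of $Z$, divided by the standard Gaussian density, is
$$\frac{\Gamma(n/2)}{\Gamma((n-l)/2)(n/2)^{l/2}}\Big(1-\frac{\|z\|^2}n\Big)_+^{(n-l)/2-1}e^{\|z\|^2/2}.$$
This is largest at $\|z\|^2=l+2$, where Stirling's formula bounds it by $C\sqrt{n/(n-l)}\le C$.

Let $\bar a=q+\sum_{i\le s}\{2\Phi(\theta_i)-1\}$, where $\Phi$ is the standard normal distribution function. Under the standard Gaussian law, each of $\xi$, $a-\bar a$ and $\|Z\|^2-p$ is a sum of $p$ independent centred terms, the $i$th being bounded in absolute value by $2+Z_i^2$. For $\xi$, the centring follows from the identity of Stein (1981).

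Split each sum into two blocks of at most $\lceil p/2\rceil\le n/2$ terms. The density comparison and Bernstein's inequality give the tail bound $Ce^{-c\min(x^2/p,\,x)}$ on the sphere. There the sums are bounded by $2p+n\le4p$, which gives the stated form.

(d) With $b=(k+2)/n\le0.55$, the density of $V$ is
$$f(u)=\frac{\Gamma(n/2)}{\Gamma(k/2)\Gamma(p/2)}\,b^{k/2}u^{k/2-1}(1-bu)^{p/2-1},\qquad0<u<1/b.$$
Stirling's formula gives $f(1)\ge c\sqrt k$. Differentiation gives $(\log f)'(1)=-2$ and $|(\log f)''|\le Ck$ on $[1/4,7/4]$. Hence $f(1+u)\ge c\sqrt k\,e^{-Cku^2}$ for $|u|\le3/4$. Integrating over $x\le\pm u\le x+1/(4\sqrt k)$ gives the two lower bounds.

Finally, $E(\chi_k^2)^8=ES^8\,E(\chi_n^2/n)^8\ge ES^8$, so $EV^8\le C$. □
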